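# Step Lengths from Conditional Subgradients — Complexity over Arbitrary Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every projection in a subgradient scheme produces a normal vector of the feasible set, and this vector is usually discarded. Adding it to the next subgradient gives a conditional subgradient, which we use to compute the step length while leaving the direction unchanged. Consider a finite convex function on a closed convex set, with known and attained optimal value. We prove that the resulting Polyak rule reaches accuracy $\varepsilon$, for any $\varepsilon$ below the initial gap, within

$$\frac{D^2R^2}{2\varepsilon^2}+6\ln\frac{GR}{\varepsilon}+\frac32$$

iterations. Here $R$ is the initial distance to the optimal set, $G$ is the norm of the first subgradient, and $D$ bounds the *differences* of consecutive subgradients. The method uses none of $D$, $R$ and $\varepsilon$, and makes one projection per iteration. In high dimension, no deterministic first-order method can improve the leading term, including its constant. Up to a constant factor and an additive logarithm, the rule also attains the rates of the unconstrained Polyak method for Hölder smooth objectives, even when the gradient is nonzero at the solution. A normalized variant does not need the optimal value. The upper bounds extend to composite objectives.

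**Keywords:** *Convex Programming, Subgradient Methods, Conditional Subgradients, Polyak Step Length, Complexity.*

## 1 Introduction and motivation

The subgradient method (see Shor, 1985), in the constrained form given by Polyak (1969), is a standard tool for Lagrangean duals and other nonsmooth problems. Its usual step length rules ignore the feasible set. When the subgradients have large components normal to that set, the projection undoes most of each step. We show that a vector which the method has already computed removes this defect, up to a logarithmic number of iterations, whatever the shape of the set.

Let $f:\mathbb R^n\to\mathbb R$ be convex and $X\subseteq\mathbb R^n$ closed and convex. We study the program

[P]
$$f^*=\min_{x\in X}f(x),$$

whose solution set $X^*$ is assumed to be nonempty. With $P_X$ the Euclidean projection and $\gamma^t\in\partial f(x^t)$, the subgradient method is

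$$x^{t+1}=P_X(x^t-\alpha_t\gamma^t),\qquad x^0\in X. \tag{1}$$

Write $\delta_t=f(x^t)-f^*$, let $d_t$ be the distance from $x^t$ to $X^*$, and put $R=d_0$. Throughout, $0<\varepsilon<\delta_0$, and $N(\varepsilon)$ is the first index $t$ with $\delta_t\le\varepsilon$. Polyak's step length

$$\alpha_t=\delta_t/\|\gamma^t\|^2 \tag{2}$$

gives $N(\varepsilon)\le L^2R^2/\varepsilon^2$, where $L=\sup_t\|\gamma^t\|$.

Larsson, Patriksson and Strömberg (1996) proposed to replace $\gamma^t$, in both (1) and (2), by a *conditional subgradient*, that is, a subgradient plus an element of the normal cone $N_X(x^t)$. Their *subgradient projection method* takes the shortest vector in $\gamma^t+N_X(x^t)$. It requires an additional projection, onto a tangent cone, and it performed well in their tests. It can nevertheless be slow, even for a linear objective.

**Example 1 (Slow convergence with projected subgradients).** Let $a>b>0$ with $a^2+b^2=1$, and put $c=a^2-b^2$. Take

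$$X=\{x\in\mathbb R^3\mid x_3\ge a|x_1|+b|x_2|\},\qquad f(x)=x_3,\qquad x^0=(b^3,a^3,ab).$$

Then $f^*=0$, $L=1$ and $R\le1$. The projected subgradient at $x^0$ is $(a,b,1)/2$, the step length is $2ab$, and the step leads to $c(-b,a,0)$. The projection of this point is $x^1=c(-b^3,a^3,ab)$, because the difference $cab(-a,b,-1)$ is normal to $X$ at $x^1$. By symmetry and homogeneity, $f(x^t)=ab\,c^t$.

For $\varepsilon=ab/2$ we have $c^{2t}=(1-16\varepsilon^2)^t\ge1-16t\varepsilon^2$. Hence $N(\varepsilon)\ge3/(64\varepsilon^2)$, which is of the same order as Polyak's worst-case bound. □

In that method the conditional subgradient supplies both the direction and the step length. We ask what happens if it supplies only the step length, and if its normal component is the one left by the previous projection. Define

$$\nu^0=0,\qquad \nu^{t+1}=\frac{x^t-x^{t+1}}{\alpha_t}-\gamma^t\in N_X(x^{t+1}), \tag{3}$$

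let $g^t=\gamma^t+\nu^t$, and use (1) with the *conditional step length*

$$\alpha_t=\delta_t/\|g^t\|^2. \tag{4}$$

Our main result, Theorem 1, states that if $\|\gamma^{t+1}-\gamma^t\|\le D$ for all $t$, then

$$N(\varepsilon)\le\frac{D^2R^2}{2\varepsilon^2}+6\ln\frac{GR}{\varepsilon}+\frac32,\qquad G=\|\gamma^0\|.$$

The size of the subgradients thus enters only through a logarithm. In Example 1 with $\varepsilon=10^{-3}$, the subgradient projection method needs at least 46,875 iterations, whereas the method (1), (4) needs at most 42.

More generally, suppose that for some $\beta\in[0,1]$,

$$\|\gamma^{t+1}-\gamma^t\|\le H\|x^{t+1}-x^t\|^\beta\qquad\text{for all }t, \tag{5}$$

where $0^0=1$. Theorem 2 then gives the leading term $\frac32(H/\varepsilon)^{2/(1+\beta)}R^2$, and linear rates under the matching growth condition.

Without constraints, the rule (2) is known to adapt to smoothness and growth (Hazan and Kakade, 2019; He et al., 2025). The smooth analyses bound the gradient norm in terms of the optimality gap, which is impossible when the gradient is nonzero at the solution. Nesterov (2023, Example 2) shows that (1), (2) can then converge sublinearly on a strongly convex quadratic.

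The established remedy is to project onto the intersection of $X$ with Polyak's halfspace (Kim and Um, 1993; Devanathan and Boyd, 2023; see also Kunstner et al., 2026, and Richtárik and Mahran, 2026). In general, this means solving a scalar equation in each iteration, where every evaluation requires a projection onto $X$. For $\beta$-Hölder subgradients with constant $H$, Nesterov (2023, Theorem 1) bounds the number of such implicit iterations by

$$\left(\frac{H}{(1+\beta)\varepsilon}\right)^{2/(1+\beta)}R^2. \tag{6}$$

The rule (4) needs no inner iteration. For $\beta=0$ its leading term is half of (6) and is optimal. For $\beta>0$ its leading term is at most three times (6).

Universal methods of other kinds use a target accuracy (Nesterov, 2015; Li and Lan, 2023) or a diameter bound (Rodomanov et al., 2024), or lose logarithmic factors (Wang and Yurtsever, 2026). They do not need $f^*$, and their accelerated versions have a better order than ours when $\beta>0$.

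The formula (4) is not new in itself. A step length of this form occurs in Díaz Millán and Pentón Machado (2018, Section 5.3), and the distance estimate that justifies it for an arbitrary normal vector is Lemma 2.1 of Bello Cruz (2017). An arbitrary normal vector cannot give our bounds, since the zero vector leads back to (2). The vector $\gamma^t+\nu^t$ is also familiar, as the residual of the proximal gradient method (Nesterov, 2013; Malitsky and Mishchenko, 2023). Our contribution is the complexity analysis for this choice, in which no uniform bound on $\|g^t\|$ appears.

Section 2 analyses the rule (4). Section 3 treats normalized steps, which do not require $f^*$. Section 4 gives lower bounds and two applications, and Section 5 lists open questions.

## 2 Conditional step lengths

### 2.1 Preliminaries

The proofs apply without change to the composite program

[CP]
$$F^*=\min_{x\in\mathbb R^n}F(x),\qquad F=f+\psi,$$

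where $\psi$ is proper, closed and convex, and the solution set $X^*$ is nonempty. We now let $\delta_t=F(x^t)-F^*$ and replace (1) by

$$x^{t+1}=\arg\min_x\left\{\alpha_t\psi(x)+\tfrac12\|x-x^t+\alpha_t\gamma^t\|^2\right\}. \tag{7}$$

The method starts from a point $x^0$ and a vector $\nu^0\in\partial\psi(x^0)$. The vectors $\nu^{t+1}$ are defined as in (3), and the optimality condition of (7) gives $\nu^{t+1}\in\partial\psi(x^{t+1})$. The program [P] is the case where $\psi$ is the indicator function of $X$, $\partial\psi=N_X$, and $\nu^0=0$.

We call a sequence $\{g^t\}$ *admissible* if

$$g^t\in\gamma^t+\partial\psi(x^t)\qquad\text{and}\qquad\|g^t\|\le\|\gamma^t+\nu^t\|\qquad\text{for all }t.$$

The choice $g^t=\gamma^t+\nu^t$ is admissible. For [P], so is the projected subgradient, and so is the shorter of $\gamma^t$ and $\gamma^t+\nu^t$. From now on, $\{g^t\}$ is any admissible sequence.

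Since $g^t\in\partial F(x^t)$,

$$\delta_t\le\|g^t\|\,d_t. \tag{8}$$

In particular, $g^t\ne0$ unless $x^t$ is optimal, so the step lengths are well defined for $t<N(\varepsilon)$. Put

$$G=\|\gamma^0+\nu^0\|,\qquad\Lambda=GR/\varepsilon,\qquad\Delta^t=\gamma^{t+1}-\gamma^t.$$

By (8), $\Lambda>1$.

The next lemma couples the distance to $X^*$ with the length of the next conditional subgradient. A single number $K_t$ enters both estimates, with opposite effects: when it weakens one, it strengthens the other.

**Lemma 1 (Coupled one-step estimates).** *For any step (7) with $\alpha_t>0$ there is a number $K_t$ such that*

$$\|x^{t+1}-x^t\|^2/\alpha_t^2\le K_t\le\|g^t\|^2, \tag{9}$$

$$d_{t+1}^2\le d_t^2-2\alpha_t\delta_t+\alpha_t^2K_t, \tag{10}$$

$$\delta_{t+1}+\frac{\alpha_t}{2}\left(K_t+\|g^{t+1}\|^2\right)\le\delta_t+\frac{\alpha_t}{2}\|\Delta^t\|^2. \tag{11}$$

**Proof.** We drop the index $t$ and mark the index $t+1$ by a plus sign. Let $p=(x-x^+)/\alpha=\gamma+\nu^+$, and define $K$ by

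$$\alpha\gamma^Tp+\psi(x)-\psi(x^+)=\frac\alpha2\left(K+\|p\|^2\right). \tag{12}$$

Since $p-\gamma\in\partial\psi(x^+)$ and $g-\gamma\in\partial\psi(x)$,

$$\alpha(p-\gamma)^Tp\le\psi(x)-\psi(x^+)\le\alpha(g-\gamma)^Tp.$$

Hence $\|p\|^2\le K\le2g^Tp-\|p\|^2\le\|g\|^2$, which is (9).

Let $x^*$ be the point of $X^*$ nearest to $x$. The subgradient inequalities and (12) give

$$\begin{aligned}
p^T(x^+-x^*)&=\gamma^T(x-x^*)-\alpha\gamma^Tp+(\nu^+)^T(x^+-x^*)\\
&\ge f(x)-f(x^*)-\alpha\gamma^Tp+\psi(x^+)-\psi(x^*)\\
&=\delta-\frac\alpha2\left(K+\|p\|^2\right).
\end{aligned}$$

Inserting this into $\|x^+-x^*\|^2=\|x-x^*\|^2-2\alpha p^T(x^+-x^*)-\alpha^2\|p\|^2$ proves (10).

Finally, $f(x)-f(x^+)\ge\alpha(\gamma^+)^Tp$. Together with (12), this yields

$$\delta-\delta^+\ge\alpha\Delta^Tp+\frac\alpha2\left(K+\|p\|^2\right)=\frac\alpha2\left(K+\|p+\Delta\|^2-\|\Delta\|^2\right).$$

As $p+\Delta=\gamma^++\nu^+$, admissibility gives (11). □

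For smooth $f$, the number $K_t$ is the stationarity measure in the proximal Polyak–Łojasiewicz inequality of Karimi et al. (2016). Replacing it by $\|g^t\|^2$ in (10) gives the estimate of Bello Cruz (2017).

### 2.2 Method analysis

We follow the product $\Phi_t=\delta_t^2\|g^t\|^2$. The idea of controlling a product of a value and a slope by the arithmetic–geometric mean inequality comes from Radzik's (1992) analysis of Newton's method for fractional optimization.

**Lemma 2 (Product recursion).** *Let $\alpha_t$ be given by (4), with $\delta_t>0$. Then $\|x^{t+1}-x^t\|\le\delta_t/\|g^t\|$, and there is a $q_t\in[1,2]$ such that*

$$d_t^2-d_{t+1}^2\ge q_t\frac{\delta_t^2}{\|g^t\|^2}, \tag{13}$$

$$\Phi_{t+1}\le\left(\frac{q_t+\|\Delta^t\|^2/\|g^t\|^2}{3}\right)^3\Phi_t. \tag{14}$$

**Proof.** Let $q_t=2-K_t/\|g^t\|^2$. The bounds on the step and on $q_t$ follow from (9), and (13) follows from (10). Dividing (11) by $\delta_t/2$ gives

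$$\frac{\delta_{t+1}}{\delta_t}+\frac{\delta_{t+1}}{\delta_t}+\frac{\|g^{t+1}\|^2}{\|g^t\|^2}\le q_t+\frac{\|\Delta^t\|^2}{\|g^t\|^2}.$$

The three terms on the left have product $\Phi_{t+1}/\Phi_t$, so the arithmetic–geometric mean inequality gives (14). □

If $g^t$ is short, then (13) ensures progress in distance. If $g^t$ is long compared with $\Delta^t$, then (14) reduces $\Phi_t$ by a fixed factor. To balance these effects without losing a constant, we use the function

$$\kappa(w)=\begin{cases}2w,&0\le w\le3/2,\\ 3+3\ln(2w/3),&w\ge3/2.\end{cases}$$

It is nonnegative, increasing, concave and differentiable, with $w\kappa'(w)=\min\{2w,3\}$. Since $\kappa(1)=2$, it follows that

$$\kappa(w)\le2+3\ln w,\qquad w\ge1. \tag{15}$$

**Lemma 3 (A scalar inequality).** *Let $q\in[1,2]$, $z>0$ and $wz\ge1$, and put $\Gamma=((q+z)/3)^3$. Then*

$$\kappa(\Gamma w)-\kappa(w)\le qz^2w-2.$$

**Proof.** Let $m=\min\{w,3/2\}$. By concavity,

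$$\kappa(\Gamma w)-\kappa(w)\le2m(\Gamma-1). \tag{16}$$

*Case 1: $z<2/3$.* Here $m=3/2$. Since $qz^2w\ge qz$, it suffices by (16) to show that $qz+1-(q+z)^3/9\ge0$. This expression is concave in each variable separately. At the corners $(q,z)=(1,0)$, $(2,0)$, $(1,2/3)$ and $(2,2/3)$, its values are $8/9$, $1/9$, $280/243$ and $55/243$. It is therefore positive on the whole rectangle.

*Case 2: $2/3\le z\le13/2$.* The function $E(q)=qz^2-2z-2(\Gamma-1)$ is concave in $q$, and

$$27E(1)=(z-2)^2(13-2z),\qquad27E(2)=2(z-1)^2(19-z).$$

Hence $E\ge0$ on $[1,2]$. Since $m\le w$ and $mz\ge1$, the right-hand side of (16) is at most $qz^2m-2mz\le qz^2w-2$.

*Case 3: $z>13/2$.* Put $u=wz\ge1$. Then $\Gamma w=u\Gamma/z\ge z^2/27>3/2$. As $\kappa(w)\ge0$, it suffices to prove

$$qzu-3\ln\frac{2u(q+z)^3}{81z}\ge5.$$

The partial derivatives of the left-hand side in $u$ and $q$ are $qz-3/u$ and $zu-9/(q+z)$, and both are positive. At $u=q=1$, its derivative in $z$ is $(z^2-5z+3)/(z(1+z))>0$. The left-hand side is therefore at least its value at $u=q=1$, $z=13/2$, namely $13/2-3\ln(125/78)$. This exceeds $5$, because $125/78<\sqrt e$. □

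**Theorem 1 (Complexity under bounded variation of the subgradients).** *Let $\{x^t\}$ be generated by the method (7), (4) applied to* [CP], *with $\{g^t\}$ admissible. If $\|\gamma^{t+1}-\gamma^t\|\le D$ for all $t$, then*

$$N(\varepsilon)\le\frac{D^2R^2}{2\varepsilon^2}+6\ln\frac{GR}{\varepsilon}+\frac32.$$

**Proof.** Let $\bar D=\max\{D,\varepsilon/R\}$ and $w_t=\Phi_t/(\bar D\varepsilon)^2$. For $t<N(\varepsilon)$, put $z_t=\bar D^2/\|g^t\|^2$. Then $w_tz_t=\delta_t^2/\varepsilon^2>1$, and Lemma 2 gives

$$w_{t+1}\le\left(\frac{q_t+z_t}{3}\right)^3w_t,\qquad q_tz_t^2w_t\le\frac{\bar D^2}{\varepsilon^2}\left(d_t^2-d_{t+1}^2\right).$$

By Lemma 3 and the monotonicity of $\kappa$,

$$2\le\frac{\bar D^2}{\varepsilon^2}\left(d_t^2-d_{t+1}^2\right)+\kappa(w_t)-\kappa(w_{t+1}).$$

Summing over $t<T$, for any finite $T\le N(\varepsilon)$, gives

$$2T\le\bar D^2R^2/\varepsilon^2+\kappa(w_0).$$

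The first term on the right is at most $D^2R^2/\varepsilon^2+1$. By (8), $\Phi_0\le G^4R^2$, so $w_0\le\Lambda^4$. Then (15) gives $\kappa(w_0)\le2+12\ln\Lambda$, and the theorem follows. □

By Jung's theorem, a set of diameter $D$ lies in a ball of radius $D/\sqrt2$. The leading term is what Polyak's bound would give if such a ball, containing the subgradients, were centred at the origin. Theorem 1 obtains it wherever the centre lies. Moreover, if for [P] one chooses $g^t$ as the shorter of $\gamma^t$ and $\gamma^t+\nu^t$, then (13) shows that the classical bound $L^2R^2/\varepsilon^2$ also holds.

The same method adapts to smoothness and growth. In the next theorem, the value $\mu=0$ imposes no growth condition.

**Theorem 2 (Complexity under Hölder smoothness and growth).** *Let $\{x^t\}$ be generated by the method (7), (4) applied to* [CP], *with $\{g^t\}$ admissible. Assume (5), and assume that $\delta_t\ge\mu d_t^{\,r}$ for all $t$, where $\mu\ge0$ and $r\ge1$. Then*

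$$N(\varepsilon)\le\frac32\int_0^{R^2}\left(\frac{H}{\max\{\varepsilon,\mu u^{r/2}\}}\right)^{2/(1+\beta)}du+\frac{10}{3}\ln\frac{GR}{\varepsilon}+1. \tag{17}$$

*In particular, the first term is at most $\frac32(H/\varepsilon)^{2/(1+\beta)}R^2$.*

**Proof.** Fix a finite $T<N(\varepsilon)$. For $t<T$, let

$$s_t=\delta_t/\|g^t\|,\qquad\xi_t=s_t^2(H/\delta_t)^{2/(1+\beta)}.$$

By Lemma 2 and (5),

$$\frac{\|\Delta^t\|^2}{\|g^t\|^2}\le\left(\frac{Hs_t^{1+\beta}}{\delta_t}\right)^2=\xi_t^{1+\beta}\le\max\{\xi_t,\xi_t^2\}.$$

For every $\xi\ge0$ we have $1+\frac12\max\{\xi,\xi^2\}\le e^{3\xi/5}$. This is clear for the linear term. For the quadratic term, the function $3\xi/5-\ln(1+\xi^2/2)$ vanishes at zero and tends to infinity. Its only interior local minimum is at $(5+\sqrt7)/3$, where its value exceeds $0.08$.

Using (14), $q_t\le2$ and $\ln(3/2)>2/5$, we obtain

$$\ln\Phi_{t+1}-\ln\Phi_t\le-\frac65+\frac95\,\xi_t.$$

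By (13), $d_T\le R$, so (8) gives $\Phi_T\ge\varepsilon^4/R^2$. Also $\Phi_0\le G^4R^2$. Summation therefore yields

$$T\le\frac32\sum_{t<T}\xi_t+\frac{10}{3}\ln\Lambda.$$

Let $\varphi(u)$ denote the integrand in (17), which is nonincreasing. By (13) and $\delta_t\ge\max\{\varepsilon,\mu d_t^{\,r}\}$,

$$\xi_t\le\left(d_t^2-d_{t+1}^2\right)\varphi(d_t^2)\le\int_{d_{t+1}^2}^{d_t^2}\varphi(u)\,du.$$

Thus the sum of the $\xi_t$ is at most the integral in (17). It follows that $N(\varepsilon)$ is finite, and taking $T=N(\varepsilon)-1$ completes the proof. □

**Corollary 1 (Linear convergence of the best value).** *If the assumptions of Theorem 2 hold with $\mu>0$ and $r=1+\beta$, then*

$$N(\varepsilon)\le\frac32\left(\frac H\mu\right)^{2/r}\left(1+\frac2r\ln\Lambda\right)+\frac{10}{3}\ln\Lambda+1.$$

**Proof.** With $u_0=(\varepsilon/\mu)^{2/r}$, the integrand equals $(H/\mu)^{2/r}/\max\{u_0,u\}$. Since $\mu R^r\le\delta_0\le GR$, we have $R^2\le u_0\Lambda^{2/r}$. Integrate up to the latter value. □

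For a Lipschitz gradient and quadratic growth, the bound is of order $(1+H/\mu)(1+\ln\Lambda)$. For $\beta=0$, the growth condition is the weak sharpness condition of Larsson et al. (1996, Corollary 4). Their rate is governed by $(\sup_t\|g^t\|/\mu)^2$, while ours is governed by $1+(D/\mu)^2$.

## 3 Normalized conditional steps

When the optimal value is unknown, one can normalize by the conditional subgradient and take

$$\alpha_t=h/\|g^t\|,\qquad h>0. \tag{18}$$

By (9), each step then has length at most $h$.

Without constraints, normalized steps are known to adapt to Hölder smoothness (Grimmer, 2019; Orabona, 2023). Nesterov (2023, Section 2) gives an implicit constrained version, whose error bound (2.20) after $N$ steps retains a term of order $\|\nabla f(x^*)\|R/\sqrt N$. No such term arises for (18).

**Theorem 3 (Complexity using normalized steps).** *Let $\{x^t\}$ be generated by the method (7), (18) applied to* [CP], *with $\{g^t\}$ admissible. If $\|\gamma^{t+1}-\gamma^t\|\le\sqrt2\,\varepsilon/h$ for all $t$, then*

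$$N(\varepsilon)\le\frac{R^2}{h^2}+\frac94\ln\frac{G(R+h)}{\varepsilon}+1. \tag{19}$$

**Proof.** Define

$$e_t=\delta_t/\varepsilon,\qquad v_t=h\|g^t\|/\varepsilon,\qquad V_t=e_t+v_t.$$

Fix $t<N(\varepsilon)$ and drop this index. Then $e>1$ and $k=K/\|g\|^2\in[0,1]$. The inequalities (10) and (11) give

$$\frac{d^2-d_+^2}{h^2}\ge\frac{2e}{v}-k,\qquad e_++\frac{kv}{2}+\frac{v_+^2}{2v}\le e+\frac1v.$$

Since $v_+^2/(2v)\ge v_+-v/2$, the second inequality implies

$$V_+-V\le\frac1v-\frac{(1+k)v}{2}.$$

Let $\chi(V)=\frac34\kappa(2V/3)$ and $\lambda=\chi'(V)=\min\{1,9/(4V)\}$. By the concavity of $\chi$,

$$\frac{d^2-d_+^2}{h^2}+\chi(V)-\chi(V_+)\ge\frac{2e-\lambda}{v}+\frac{\lambda(1+k)v}{2}-k. \tag{20}$$

Note that $2e-\lambda\ge e>1$. If $\lambda=1$, the right-hand side of (20) is at least

$$\frac1v+\frac{(1+k)v}{2}-k\ge\sqrt{2(1+k)}-k.$$

If $\lambda=9/(4V)$, it is at least

$$\frac Vv-1+\frac{9(1+k)}{8}\,\frac vV-k\ge3\sqrt{\frac{1+k}{2}}-1-k.$$

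Both lower bounds are concave in $k$ and are at least $1$ at $k=0$ and $k=1$. Hence the left-hand side of (20) is at least $1$.

Summation gives $N(\varepsilon)\le R^2/h^2+\chi(V_0)$. Finally, $1<V_0\le G(R+h)/\varepsilon$ by (8), and $\chi(V)\le1+\frac94\ln V$ for $V\ge1$. □

**Corollary 2 (Adaptation to smoothness without the optimal value).** *If the iterates of (7), (18) satisfy (5), then (19) holds for every $\varepsilon\in(0,\delta_0)$ with $\varepsilon\ge Hh^{1+\beta}/\sqrt2$.*

**Proof.** The steps have length at most $h$, so $\|\Delta^t\|\le Hh^\beta\le\sqrt2\,\varepsilon/h$. □

For example, let $H>0$ and $h=R/\sqrt T$. The accuracy $HR^{1+\beta}T^{-(1+\beta)/2}/\sqrt2$ is then reached within $T$ iterations plus a logarithmic term, and the method uses neither $H$ nor $\beta$. If the subgradients vary by at most $D>0$, the choice $h=\sqrt2\,\varepsilon/D$ gives the leading term of Theorem 1.

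## 4 Lower bounds and applications

### 4.1 The two terms of Theorem 1

The leading term is matched by the classical resisting oracle (Nemirovski and Yudin, 1983; see also Drori and Teboulle, 2016). We repeat the argument to identify its constant in terms of $D$.

**Proposition 1 (Optimality of the leading term).** *Let $m$ be a positive integer with $m<D^2R^2/(2\varepsilon^2)$, and let $X=\mathbb R^n$ with $n\ge2m$. Consider any deterministic method that receives one function value and one subgradient at each iterate, and that may know $f^*$, $D$, $R$ and $\varepsilon$. There is an instance of* [P] *with initial distance $R$, with all subgradients within distance $D$ of each other, and with $G\le D$, on which $N(\varepsilon)\ge m$.*

**Proof.** Take $x^0=0$ and $\sigma=D/\sqrt2$. When the method presents $x^t$, for $t<m$, choose a unit vector $u_{t+1}$ orthogonal to $x^0,\dots,x^t$ and to $u_1,\dots,u_t$. Return the value $\sigma\max_{i\le t+1}u_i^Tx^t\ge0$, together with $\sigma u_i$ for a maximizing index $i$.

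Since $u_i^Tx^t=0$ for $i>t$, these answers are correct for

$$f(x)=\sigma\max\left\{u_1^Tx,\dots,u_m^Tx,\,-R/\sqrt m\right\}.$$

Its subgradients lie in the convex hull of $0,\sigma u_1,\dots,\sigma u_m$, which has diameter at most $D$. Its optimal value is $-\sigma R/\sqrt m$, and its minimizer nearest to $x^0$ is $-(R/\sqrt m)\sum_iu_i$, which has norm $R$. For all $t<m$ we have $\delta_t\ge DR/\sqrt{2m}>\varepsilon$. □

For the rule (4), a logarithmic term is also necessary.

**Example 2 (Necessity of the logarithm).** Let $X$ be the unit disc, $f(x)=1-x_2$ and $x^0=(1,0)$. Then $D=0$, $G=1$ and $R=\sqrt2$.

At $x^t=(\sin\phi,\cos\phi)$ with $0<\phi\le\pi/2$, every conditional subgradient has norm at least $\sin\phi$. Hence $\alpha_t\le(1-\cos\phi)/\sin^2\phi\le1$. The next iterate is the normalization of $(\sin\phi,\cos\phi+\alpha_t)$, so its angle lies in $[\phi/2,\phi)$. It follows that $\delta_{t+1}\ge\delta_t/4$, and $N(\varepsilon)\ge\log_4(1/\varepsilon)$ for every admissible sequence. □

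### 4.2 Lagrangean duals and matrix games

Consider $\min\{c^Ty\mid Ay\le b,\ y\in Y\}$, where $Y$ is finite and the problem is feasible. Its Lagrangean dual amounts to minimizing

$$f(x)=\max_{y\in Y}\left\{x^T(b-Ay)-c^Ty\right\}$$

over $x\ge0$. The subgradients have the form $b-Ay$, so Theorem 1 applies with $D$ equal to the diameter of $AY$. Apart from its effect on $R$, the right-hand side $b$ enters the bound only through the logarithm. Very slack constraints therefore cost little, although they make the steps (2) arbitrarily short.

For a matrix game with rows $a_i$, one minimizes $f(x)=\max_ia_i^Tx$ over the unit simplex. If the matrix is skew symmetric, as in the tests of Larsson et al. (1996), then $f^*=0$ is known. Starting at the barycentre gives $R\le1$, and Theorem 1 yields

$$N(\varepsilon)\le\frac{\max_{i,j}\|a_i-a_j\|^2}{2\varepsilon^2}+6\ln\frac{\max_i\|a_i\|}{\varepsilon}+\frac32.$$

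## 5 Conclusion and discussion

A conditional subgradient suitable for the step length can be read off from the previous projection. With this choice and a known optimal value, the complexity of Polyak's method on any closed convex set depends polynomially on the variation of the subgradients and only logarithmically on their size. In the nonsmooth case, its leading constant is optimal in high dimension.

The results are worst-case bounds for the best iterate, and we have not run computational tests. We do not claim that the constant $3/2$ in Theorem 2 or the coefficients of the logarithms are sharp. In particular, we do not know whether the rule (4) attains the constant in (6) when $\beta>0$. It would also be useful to extend the analysis to relaxation parameters other than one and to estimated optimal values, since both are common in Lagrangean relaxation.
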